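\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TTS}{\mathrm{TTS}}
\newcommand{\BE}{\mathrm{BE}}

\title{A-Priori Optimality Conditions and Suboptimality Bounds for Non-Predictive Ramp Metering in the Monotonic Cell Transmission Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ramp metering with bounded metering rates and bounded onramp queues on a freeway stretch described by the monotonic Cell Transmission Model with constant split ratios. Schmitt, Ramesh and Lygeros showed that a trajectory minimizes the Total Time Spent if no cell is ever restrictive, and asked for a-priori bounds on the loss when this condition fails. We prove two bounds, neither of which needs a concave fundamental diagram. The first holds for every controller and contains their theorem. It charges each phase of violations at most once for the storage of the onramp concerned, however long the phase lasts. The second applies to their distributed best-effort controller, started from a balanced state such as free flow with empty onramps. It is expressed through the demands, the metering bounds and a bound $K$ on the storage in use. It implies exact optimality from a balanced equilibrium if, in suitably scaled units, the demands change by at most $\eta$ per step in total and every metered onramp demand stays $\sqrt{2K\eta}+\eta$ away from both metering bounds. The factor $\sqrt2$ cannot be lowered. Moreover, no non-predictive controller, even a centralized and randomized one, satisfies the second bound on all instances with a smaller leading constant.
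\end{abstract}

\section{Introduction}

A ramp meter decides whether cars wait on an onramp or on the freeway mainline. The choice matters because a mainline queue also delays drivers who intend to exit before the bottleneck. We consider the problem of minimizing the Total Time Spent (TTS) over a finite horizon in the Cell Transmission Model (CTM) \cite{daganzo94}, with the asymmetric onramp model of \cite{gomes06}.

If future demand is known and the fundamental diagram is concave, such problems can be solved by convex optimization \cite{gomes06,como16}. This approach has been extended to networks with controlled merges \cite{sl17} and to the worst-case cost over an uncertainty set \cite{sl18}. In practice, local feedback laws such as Alinea \cite{alinea} are popular, and they have long been believed to be nearly optimal \cite{zhang04}. Exact optimality of a decentralized law is known for networks without merges \cite{jafari18}. Maximal long-run throughput has been established for certain metering policies in a vehicle-level model \cite{pooladsanj22}.

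The closest work is that of Schmitt, Ramesh and Lygeros \cite{srl}. They call a cell \emph{restrictive} if it limits a mainline flow although its onramp has room to absorb cars, or cars to release, that could relieve the limitation. Their Theorem~1 states that a trajectory without restrictive cells minimizes TTS. They also introduce the distributed \emph{best-effort} controller, which avoids restrictive cells as long as the constant bounds on the metering rates do not interfere. These conditions are checked on a simulated trajectory, and the theorem says nothing after a single violation. In that case, \cite{srl} bounds the optimality gap numerically by a second simulation. Quantifying the loss a priori, both for violations and for errors in the fundamental diagram, is posed there as an open problem. We are not aware of a later solution.

This paper strengthens their theorem in three ways.
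\begin{itemize}
\item Theorem~\ref{thm:post} bounds the gap of any admissible trajectory by the size of its violations. Without violations, it reduces to \cite[Theorem~1]{srl}.
\item Theorem~\ref{thm:prior} bounds the gap of best-effort control a priori, for balanced initial states and given a bound on the storage in use. It also allows for errors in the control law. Its right-hand side vanishes for slowly varying demands that keep a margin from the metering bounds (Corollary~\ref{cor}), even if congestion forms and onramps fill completely.
\item Section~\ref{sec:tight} shows that both bounds can be attained and that the constant in Corollary~\ref{cor} is sharp. Theorem~\ref{thm:lower} shows that no non-predictive controller achieves the a-priori bound with a smaller leading constant.
\end{itemize}

The main new ingredient is Lemma~\ref{lem:speed}, which limits how fast the ideal onramp queues can move. Its proof adapts the idea of generalized backward characteristics \cite{dafermos77} to a discrete, inhomogeneous model with sources, and the result resembles Oleinik's one-sided estimate \cite{oleinik57}. The comparison of cumulative flows is taken from \cite{srl}. We also use the argument of Crandall and Tartar \cite{ct80} that monotone, conservative maps are nonexpansive. As in \cite{srl}, a capacity drop is not covered.

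Section~\ref{sec:problem} states the problem. Section~\ref{sec:controller} recalls the best-effort controller and its relaxation. Section~\ref{sec:bounds} derives the bounds, Section~\ref{sec:tight} examines their tightness, and Section~\ref{sec:conclusions} concludes.

We write $a^+=\max\{a,0\}$ and $[a]_l^u=\min\{u,\max\{a,l\}\}$. Inequalities, maxima and positive parts of vectors are taken elementwise. Omitted time arguments are equal to $t$.

\section{Problem formulation}\label{sec:problem}

The freeway consists of cells $k=1,\dots,n$ and is sampled with period $\Delta t$. Boundary $k$ is the downstream end of cell $k$, and boundary $0$ is the entrance. A constant fraction $\beta_k\in[0,1)$ of the cars leaving cell $k$ takes an offramp.

It is convenient to remove the split ratios by a change of units. Let $\pi_0=1$ and $\pi_k=\prod_{j\le k}(1-\beta_j)$. We measure flows in cars per step. We divide the mainline flow across boundary $k$ by $\pi_k$, and the content of cell $k$ and all quantities of its onramp by $\pi_{k-1}$. For instance, a cell of length $l_k$ and density $\rho_k$ has scaled content $x_k=l_k\rho_k/\pi_{k-1}$. The model of \cite{srl} then reads
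\begin{equation}\label{eq:ctm}
\begin{aligned}
x_k(t+1)&=x_k+\phi_{k-1}+r_k-\phi_k, & q_k(t+1)&=q_k+w_k-r_k,\\
\phi_k&=\min\{d_k(x_k),s_{k+1}(x_{k+1})\}, & \phi_0&=w_0,
\end{aligned}
\end{equation}
with $s_{n+1}\equiv+\infty$. Here $q_k$ is the onramp queue, $r_k$ is the metering rate and $w_0,\dots,w_n$ are the external demands.

\begin{assumption}\label{ass}
Every cell has a critical content $c_k>0$ and a jam content $\bar x_k>c_k$. The demand function $d_k:\R_+\to\R_+$ is nondecreasing, $1$-Lipschitz, zero at $0$ and constant on $[c_k,\infty)$. The supply function $s_k:\R\to\R_+$ is nonincreasing, $1$-Lipschitz, constant on $(-\infty,c_k]$ and zero on $[\bar x_k,\infty)$. The external demands satisfy $w_0\ge0$ and $0\le w_k\le\bar r_k$.
\end{assumption}

These are the assumptions of \cite{srl}, and they are in force throughout. The Lipschitz constants express the usual restriction on $\Delta t$. We have extended $d_k$ and $s_k$ by constants outside $[0,\bar x_k]$. The capacity of boundary $k\ge1$ is $F_k=\min\{d_k(c_k),s_{k+1}(c_{k+1})\}$.

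A trajectory with $x(0)\ge0$ is \emph{admissible} if $0\le r_k\le\bar r_k$ and $0\le q_k\le\bar q_k$ at all times. The metered onramps form the set $\mathcal M=\{k:\bar q_k>0\}$. At all other cells, $r_k=w_k$. In the original units, the number of cars in the system and the objective are
\[
N(t)=\sum_{k=1}^n\pi_{k-1}\big(x_k(t)+q_k(t)\big),\qquad \TTS=\Delta t\sum_{t=0}^T N(t).
\]
We denote by $\TTS^*$ the minimum over all admissible trajectories, for the given initial state and with full knowledge of $w(0),\dots,w(T-1)$. The difference $\TTS-\TTS^*$ is the \emph{gap}. A controller is \emph{non-predictive} if $r(t)$ does not depend on demands after time $t$.

\section{A distributed controller and its relaxation}\label{sec:controller}

The best-effort controller of \cite{srl} steers each cell as close to its critical content as the constraints allow:
\begin{equation}\label{eq:be}
r_k^{\BE}=\big[c_k-\tilde x_k\big]_{\max\{0,\;q_k+w_k-\bar q_k\}}^{\min\{\bar r_k,\;q_k+w_k\}},\qquad \tilde x_k:=x_k+\phi_{k-1}-\phi_k .
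\end{equation}
Without the bounds $0\le r_k\le\bar r_k$, cars could move freely between a cell and its onramp, and only their sum would matter. This leads to the \emph{pooled system}
\begin{equation}\label{eq:pooled}
z_k(t+1)=z_k+g_{k-1}+w_k-g_k,\qquad g_k=\min\{d_k(z_k),s_{k+1}(z_{k+1}-\bar q_{k+1})\},\qquad g_0=w_0,
\end{equation}
with $z(0)=x(0)+q(0)$. Since no controller influences the flows at time $0$, we set $g(0):=\phi(0)$ and use the formula for $g_k$ from $t=1$ on. Note that $z\ge0$, because $d_k(y)\le y$. Define
\[
q_k^\circ=[z_k-c_k]_0^{\bar q_k},\qquad x_k^\circ=z_k-q_k^\circ,\qquad r_k^\circ(t)=w_k(t)-q_k^\circ(t+1)+q_k^\circ(t),
\]
and let $N^\circ$ and $\TTS^\circ$ be the corresponding number of cars and cost.

We call the initial state \emph{balanced} if $q(0)=q^\circ(0)$. An uncongested freeway with empty onramps is an example. We always have $d_k(x_k^\circ)=d_k(z_k)$ and $s_k(x_k^\circ)=s_k(z_k-\bar q_k)$. For a balanced initial state, \eqref{eq:pooled} therefore holds at $t=0$ as well, and $(x^\circ,q^\circ,r^\circ)$ solves \eqref{eq:ctm} with
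\begin{equation}\label{eq:relaxed}
r_k^\circ=\big[c_k-\tilde x_k^\circ\big]_{q_k^\circ+w_k-\bar q_k}^{q_k^\circ+w_k},\qquad \tilde x_k^\circ:=x_k^\circ+g_{k-1}-g_k .
\end{equation}
This is the relaxed best-effort controller of \cite{srl}.

For an admissible trajectory with any initial state, let $e_k(t)=\sum_{\tau=0}^{t-1}(g_k(\tau)-\phi_k(\tau))$ be the cumulative flow lost at boundary $k$. Then $e_0\equiv0$, $e(0)=e(1)=0$ and
\begin{equation}\label{eq:e}
x_k+q_k=z_k+e_k-e_{k-1},\qquad N-N^\circ=\sum_{k=1}^np_ke_k .
\end{equation}
The weights are $p_k=\pi_{k-1}-\pi_k$ for $k<n$ and $p_n=\pi_{n-1}$. They are nonnegative and sum to one. The next lemma restates the lower bound of \cite[Corollary~1]{srl}. We include its short proof.

\begin{lemma}\label{lem:lb}
Every admissible trajectory satisfies $e(t)\ge0$ for all $t$. Hence $\TTS^\circ\le\TTS^*$.
\end{lemma}
\begin{proof}
Let $t\ge1$ and $e(t)\ge0$. By \eqref{eq:e}, $x_k\le z_k+e_k$ and, for $k<n$, $x_{k+1}\ge z_{k+1}-\bar q_{k+1}-e_k$. Assumption~\ref{ass} gives $\phi_k\le g_k+e_k$, that is, $e_k(t+1)\ge0$.
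\end{proof}

The uncontrolled CTM is monotone \cite{gomes08}, and monotonicity yields $\ell_1$ estimates for flow networks \cite{como15,como16}. The same holds for the saturated closed loop. Let $\Psi_t$ map a state $\xi=(x,q)\in\R_+^n\times\prod_k[0,\bar q_k]$ at time $t$ to its successor under \eqref{eq:be}.

\begin{lemma}\label{lem:contr}
For any two states, $\|(\Psi_t\xi-\Psi_t\xi')^+\|_1\le\|(\xi-\xi')^+\|_1$.
\end{lemma}
\begin{proof}
The quantity $\tilde x_k$ is nondecreasing in $x_{k-1}$ and $x_{k+1}$. It is also nondecreasing in $x_k$: on either side of $c_k$, at most one of $\phi_{k-1}$ and $\phi_k$ depends on $x_k$, and that dependence is $1$-Lipschitz. The rate \eqref{eq:be} is nonincreasing in $\tilde x_k$, nondecreasing in $q_k$ and $1$-Lipschitz in each. Hence $\tilde x_k+r_k^{\BE}$ and $q_k+w_k-r_k^{\BE}$ are nondecreasing in both variables, and $\Psi_t$ preserves order.

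The sum of the components of $\Psi_t\xi$ equals that of $\xi$ plus $\sum_{k=0}^nw_k-d_n(x_n)$. Let $\zeta=\max\{\xi,\xi'\}$. Since $d_n$ is nondecreasing,
\[
\|(\Psi_t\xi-\Psi_t\xi')^+\|_1\le\mathbf 1^\top(\Psi_t\zeta-\Psi_t\xi')\le\mathbf 1^\top(\zeta-\xi')=\|(\xi-\xi')^+\|_1.\qedhere
\]
\end{proof}

\section{Suboptimality bounds and optimality conditions}\label{sec:bounds}

We first measure the cost of restrictive cells along an arbitrary trajectory. We then turn to best-effort control and to bounds that do not refer to the controlled trajectory.

\subsection{A-posteriori bound}

\begin{definition}\label{def:phase}
Consider an admissible trajectory and a time $1\le t\le T-1$.
\begin{itemize}
\item[(i)] Cell $k$ is \emph{demand-limiting} if $\phi_k=d_k(x_k)<F_k$. In this case, let $v_k=q_k$ and $\delta_k=d_k(x_k+v_k)-d_k(x_k)$.
\item[(ii)] Cell $k\ge2$ is \emph{supply-limiting} if $\phi_{k-1}=s_k(x_k)<F_{k-1}$. In this case, let $v_k=\bar q_k-q_k$ and $\delta_k=s_k(x_k-v_k)-s_k(x_k)$.
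\end{itemize}
The cases are exclusive, since they imply $x_k<c_k$ and $x_k>c_k$, respectively. List in increasing order the times at which cell $k$ is limiting, and cut the list wherever the type changes. The resulting sets of times are the \emph{phases} of cell $k$. The \emph{cost} of such a phase $P$ is
\[
\kappa(P)=\min\Big\{\max_{t\in P}v_k(t),\ \sum_{t\in P}\delta_k(t)\Big\}\le\bar q_k .
\]
\end{definition}

Thus $v_k$ is the onramp storage that could have been used to relieve the cell, and $\delta_k\le v_k$ is the resulting gain in demand or supply. A limiting cell is restrictive in the sense of \cite{srl} exactly when $v_k>0$. Let $\mathcal P$ be the collection of those phases, of all cells, that contain a time with $v_k>0$. Let $t_P$ be the first such time in $P$.

\begin{theorem}\label{thm:post}
For every initial state and every admissible trajectory,
\[
\TTS-\TTS^*\le\Delta t\sum_{P\in\mathcal P}(T-t_P)\,\kappa(P).
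\]
\end{theorem}
\begin{proof}
Let $1\le t\le T-1$ and $k\ge1$. If $\phi_k=F_k$, then $e_k(t+1)\le e_k(t)$. Otherwise, cell $\ell=k$ is demand-limiting or cell $\ell=k+1$ is supply-limiting. Choose one case that applies, and let $k'$ be the other boundary of cell $\ell$. By \eqref{eq:e}, in the two cases respectively,
\[
z_\ell=x_\ell+(v_\ell+e_{k'}-e_k),\qquad z_\ell-\bar q_\ell=x_\ell-(v_\ell+e_{k'}-e_k).
\]
In both cases, Assumption~\ref{ass} shows that $g_k-\phi_k$ is at most $(v_\ell+e_{k'}-e_k)^+$ and at most $\delta_\ell+(e_{k'}-e_k)^+$. Therefore
\begin{align}
e_k(t+1)&\le\max\{e_k(t),\,e_{k'}(t)+v_\ell(t)\},\label{eq:toll}\\
e_k(t+1)&\le\max\{e_k(t),\,e_{k'}(t)\}+\delta_\ell(t).\label{eq:deficit}
\end{align}
Let $P$ be the phase of cell $\ell$ containing $t$. We use \eqref{eq:toll} if $\kappa(P)$ equals the first term in its definition, and \eqref{eq:deficit} otherwise.

Start from any $e_k(t)$ and apply these inequalities backward in time, always following the larger term. Stop at time $1$ or at boundary $0$, where $e$ vanishes. This gives a path through the boundaries, and $e_k(t)$ is at most the sum of the charges $v_\ell$ and $\delta_\ell$ collected along it.

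The path crosses cell $\ell$ in the upstream direction only when the cell is demand-limiting, and in the downstream direction only when it is supply-limiting. Successive crossings of one cell have opposite directions. Hence every phase of a cell contains at most one crossing of that cell. Inequality \eqref{eq:toll} charges only for crossings, and \eqref{eq:deficit} charges at most once per time step. Either way, phase $P$ contributes at most $\kappa(P)$, and only at times with $v_\ell>0$. We obtain
\[
e_k(t)\le\sum_{P\in\mathcal P:\ t_P<t}\kappa(P).
\]
By \eqref{eq:e}, the same bound holds for $N(t)-N^\circ(t)$. Sum over $t$ and apply Lemma~\ref{lem:lb}.
\end{proof}

If no cell is ever restrictive, then $\mathcal P$ is empty and we recover \cite[Theorem~1]{srl}.

\subsection{A-priori bound}

For the rest of this section, the initial state is balanced. A number $K$ is a \emph{storage bound} if
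\[
K\ge\sum_{k=1}^nb_k,\qquad b_k:=\max\Big\{c_k,\max_{0\le t<T}z_k(t)\Big\}.
\]
If the relaxed trajectory respects the jam densities, the total storage $\sum_k(\bar x_k+\bar q_k)$ is a storage bound. Lemma~\ref{lem:K} below gives one that can be verified from the data alone.

We extend the pooled trajectory to $t<0$ by setting $z(t)=z(0)$, $w_0(t)=w_0(0)$ and $w_k(t)=\phi_k(0)-\phi_{k-1}(0)$ for $k\ge1$. Then \eqref{eq:pooled} holds at all negative times. These fictitious demands may be negative, which will not matter. We call the initial state an \emph{equilibrium} if they coincide with $w(0)$. The rise and the fall of the demands are measured by
\[
\eta^\pm(t)=\sum_{k=0}^n\Big(\pm\big(w_k(t+1)-w_k(t)\big)\Big)^+,\qquad V^\pm(\tau,t)=\sum_{u=\tau}^{t-1}\eta^\pm(u).
\]
For $0\le t<T$, define
\begin{equation}\label{eq:gamma}
\gamma^\pm(t)=\max\Big\{\gamma\ge0:\ \sum_{\tau=-\infty}^{t-1}\big(\gamma-V^\pm(\tau,t)\big)^+\le K\Big\}.
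\end{equation}
The set in \eqref{eq:gamma} is closed and contains $0$. Since $V^\pm(\tau,t)$ is constant for $\tau\le-1$, the maximum exists and
\begin{equation}\label{eq:gammaV}
\gamma^\pm(t)\le V^\pm(-1,t).
\end{equation}

The idea behind \eqref{eq:gamma} is as follows. If a pooled queue grows at rate $\gamma$ at time $t$, an imbalance of at least $\gamma-V^+(\tau,t)$ should already have been present somewhere at time $\tau$. The cars accumulated in this way have to fit into the available storage.

To make this precise, let $L_k=\sum_{\ell=0}^kw_\ell$ be the load on boundary $k\ge1$. We measure flow, demand and supply relative to the load:
\[
h_k=g_k-L_k,\qquad \alpha_k=\min\{F_k,d_k(z_k)\}-L_k,\qquad \sigma_k=\min\{F_k,s_{k+1}(z_{k+1}-\bar q_{k+1})\}-L_k .
\]
Thus $h_k=\min\{\alpha_k,\sigma_k\}$. At the entrance, we put $L_0=h_0=\alpha_0=0$. We also write
\[
\dot L_k(t)=L_k(t+1)-L_k(t),\qquad Y_k=\sum_{\ell=1}^k(c_\ell-z_\ell).
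\]
With these conventions,
\begin{gather}
z_k(t+1)-z_k(t)=h_{k-1}(t)-h_k(t),\qquad Y_k(t+1)-Y_k(t)=h_k(t),\label{eq:cons}\\
-\eta^-(t)\le\dot L_j(t)-\dot L_i(t)\le\eta^+(t)\qquad\text{for }0\le i<j\le n.\label{eq:drift}
\end{gather}
The next lemma traces a high flow, a low supply or a low demand back by one step.

\begin{lemma}\label{lem:step}
The extended pooled trajectory satisfies \textup{(a)} for $t\le T-1$ and \textup{(b)--(d)} for $t\le T-2$.
\begin{itemize}
\item[\textup{(a)}] For every cell $k$, $\ -(h_k-\alpha_{k-1})^+\le q_k^\circ(t+1)-q_k^\circ(t)\le(h_{k-1}-\sigma_k)^+$.
\item[\textup{(b)}] For every $j\ge1$, there is a boundary $j'\in\{j,j+1\}$ with $\sigma_{j'}(t)\le\sigma_j(t+1)+\dot L_j(t)$.
\item[\textup{(c)}] For every $j\ge0$, there is a boundary $j'\in\{j-1,j\}$ with $\alpha_{j'}(t)\le\alpha_j(t+1)+\dot L_j(t)$.
\item[\textup{(d)}] For every $i\ge0$, there is a boundary $i'\in\{i-1,i,i+1\}$ such that $\lambda:=h_i(t+1)+\dot L_i(t)$ satisfies
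\[
h_{i'}(t)\ge\lambda\qquad\text{and}\qquad Y_i(t+1)\ge Y_{i'}(t)+\lambda .
\]
\end{itemize}
\end{lemma}

The proof is given in Appendix~\ref{app:step}. We now follow two such traces simultaneously.

\begin{lemma}\label{lem:speed}
For every cell $k$ and every $0\le t<T$,
\[
-\gamma^-(t)\le q_k^\circ(t+1)-q_k^\circ(t)\le\gamma^+(t).
\]
\end{lemma}
\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:step}(a), it suffices to show that $G:=h_{k-1}(t)-\sigma_k(t)$ is at most $\gamma^+(t)$. We may assume $G>0$. Put $i_t=k-1$ and $j_t=k$. For $\tau<t$, obtain $i_\tau$ from $i_{\tau+1}$ by part (d), and $j_\tau$ from $j_{\tau+1}$ by part (b). Define
\[
G_\tau=G-V^+(\tau,t),\qquad U_j=\sum_{\ell=1}^j(b_\ell-z_\ell),\qquad M_\tau=Y_{i_\tau}(\tau)-U_{j_\tau}(\tau).
\]
The times $\tau\le t$ with $G_\tau>0$ form an interval ending at $t$. We claim that on this interval
\begin{equation}\label{eq:claim}
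i_\tau<j_\tau\qquad\text{and}\qquad h_{i_\tau}(\tau)-\sigma_{j_\tau}(\tau)\ge G_\tau .
\end{equation}
This is true at $\tau=t$. Suppose that it holds at $\tau+1$ and that $G_\tau>0$. Write $i=i_{\tau+1}$, $j=j_{\tau+1}$ and $\lambda=h_i(\tau+1)+\dot L_i(\tau)$. Part (b) and \eqref{eq:drift} give
\begin{equation}\label{eq:lambda}
\lambda-\sigma_{j_\tau}(\tau)\ \ge\ h_i(\tau+1)-\sigma_j(\tau+1)-\big(\dot L_j(\tau)-\dot L_i(\tau)\big)\ \ge\ G_{\tau+1}-\eta^+(\tau)\ =\ G_\tau .
\end{equation}
Since $h_{i_\tau}(\tau)\ge\lambda$, the second part of \eqref{eq:claim} follows. Moreover, $i_\tau\le i+1\le j\le j_\tau$. Equality $i_\tau=j_\tau$ is impossible, because $h_{j_\tau}\le\sigma_{j_\tau}$ and $G_\tau>0$. This proves \eqref{eq:claim}.

Next, $U_j$ is nondecreasing in $j$, and it changes by $h_j$ in one time step. Hence, in the same notation,
\[
U_j(\tau+1)\le U_{j_\tau}(\tau+1)=U_{j_\tau}(\tau)+h_{j_\tau}(\tau)\le U_{j_\tau}(\tau)+\sigma_{j_\tau}(\tau).
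\]
Together with part (d) and \eqref{eq:lambda}, this yields $M_{\tau+1}-M_\tau\ge G_\tau$. On the other hand, for $i<j$,
\[
Y_i-U_j=\sum_{\ell\le i}(c_\ell-b_\ell)+\sum_{i<\ell\le j}(z_\ell-b_\ell)\in[-K,0].
\]
Summing the increments of $M$ gives $\sum_{\tau<t}(G_\tau)^+\le K$, that is, $G\le\gamma^+(t)$.

\emph{Lower bound.} Now let $G=h_k(t)-\alpha_{k-1}(t)>0$. Put $i_t=k$ and $j_t=k-1$, and continue $i$ by part (d) and $j$ by part (c). Let $G_\tau=G-V^-(\tau,t)$ and $U_j=-\sum_{\ell\le j}z_\ell$, and define $M_\tau$ as before. The claim becomes $j_\tau<i_\tau$ and $h_{i_\tau}(\tau)-\alpha_{j_\tau}(\tau)\ge G_\tau$, as long as $G_\tau>0$. In the induction step we have $j<i$, so part (c) and \eqref{eq:drift} give
\[
\lambda-\alpha_{j_\tau}(\tau)\ge G_{\tau+1}+\dot L_i(\tau)-\dot L_j(\tau)\ge G_\tau .
\]
Also $j_\tau\le j\le i-1\le i_\tau$, and $j_\tau=i_\tau$ is excluded by $h\le\alpha$. This proves the claim. Since $U_j$ is now nonincreasing in $j$, we have $U_j(\tau+1)\le U_{j_\tau}(\tau+1)\le U_{j_\tau}(\tau)+\alpha_{j_\tau}(\tau)$. Again it follows that $M_{\tau+1}-M_\tau\ge G_\tau$. Finally, for $j<i$,
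\[
Y_i-U_j=\sum_{\ell\le j}c_\ell+\sum_{j<\ell\le i}(c_\ell-z_\ell).
\]
Cell $\ell$ contributes $c_\ell$, $c_\ell-z_\ell$ or $0$, all of which lie in $[c_\ell-b_\ell,c_\ell]$. So $M_\tau$ stays in a fixed interval of length at most $K$, and $G\le\gamma^-(t)$.
\end{proof}

Lemma~\ref{lem:speed} bounds the amount by which the relaxed controller violates the metering bounds. Lemma~\ref{lem:contr} shows that the closed loop does not amplify such violations. Combining the two gives the main result.

\begin{theorem}\label{thm:prior}
Let the initial state be balanced and let $K$ be a storage bound. Consider an admissible trajectory with $|r_k(t)-r_k^{\BE}(t)|\le\varepsilon_k(t)$ for $k\in\mathcal M$, where $r^{\BE}$ is evaluated at the current state of that trajectory. Then
\begin{equation}\label{eq:main}
\TTS-\TTS^*\le\Delta t\sum_{t=0}^{T-2}(T-1-t)\sum_{k\in\mathcal M}\Big[\big(\gamma^+(t)-w_k(t)\big)^++\big(\gamma^-(t)-\bar r_k+w_k(t)\big)^++\varepsilon_k(t)\Big].
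\end{equation}
In particular, best-effort control satisfies \eqref{eq:main} with $\varepsilon=0$.
\end{theorem}
\begin{proof}
Let $\omega_k(t)$ be the distance of $r_k^\circ(t)$ from $[0,\bar r_k]$. It vanishes for $k\notin\mathcal M$. By Lemma~\ref{lem:speed}, $w_k-\gamma^+\le r_k^\circ\le w_k+\gamma^-$, so
\begin{equation}\label{eq:omega}
\omega_k\le(\gamma^+-w_k)^++(\gamma^--\bar r_k+w_k)^+ .
\end{equation}

Write $\xi=(x,q)$ and $\xi^\circ=(x^\circ,q^\circ)$. The saturation interval in \eqref{eq:relaxed} and the interval $[0,\bar r_k]$ both contain $w_k$. Saturating at one and then at the other is therefore the same as saturating at their intersection. So the best-effort rate at the state $\xi^\circ(t)$ is $[r_k^\circ(t)]_0^{\bar r_k}$. It follows that $\Psi_t\xi^\circ(t)$ and $\xi^\circ(t+1)$ differ only by a transfer of $\omega_k(t)$ between each cell $k$ and its onramp. Likewise, $\xi(t+1)$ and $\Psi_t\xi(t)$ differ only by such transfers at the metered onramps, of size at most $\varepsilon_k(t)$.

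Let $D(t)=\|(\xi(t)-\xi^\circ(t))^+\|_1$. Then $D(0)=0$, and Lemma~\ref{lem:contr} gives
\[
D(t+1)\le D(t)+\sum_{k\in\mathcal M}\big(\omega_k(t)+\varepsilon_k(t)\big).
\]
A transfer between a cell and its onramp does not change the number of cars. Since $0<\pi_k\le1$, we also have
\[
N(t+1)-N^\circ(t+1)\le\|(\Psi_t\xi(t)-\Psi_t\xi^\circ(t))^+\|_1\le D(t).
\]
Sum over $t=0,\dots,T-1$, and use \eqref{eq:omega} and Lemma~\ref{lem:lb}.
\end{proof}

\begin{corollary}\label{cor}
Let the initial state be a balanced equilibrium, let $K$ be a storage bound, and let $\eta^\pm(t)\le\bar\eta^\pm$ for all $t$. Best-effort control minimizes TTS if, for all $k\in\mathcal M$ and $0\le t<T$,
\begin{equation}\label{eq:crit}
w_k(t)\ge\sqrt{2K\bar\eta^+}+\bar\eta^+\qquad\text{and}\qquad\bar r_k-w_k(t)\ge\sqrt{2K\bar\eta^-}+\bar\eta^- .
\end{equation}
\end{corollary}
\begin{proof}
Fix a sign and omit it. If $\bar\eta=0$, then $\gamma=0$ by \eqref{eq:gammaV}. Otherwise,
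\[
K\ge\sum_{a=1}^\infty(\gamma-a\bar\eta)^+\ge\int_1^\infty(\gamma-a\bar\eta)^+\,da=\frac{((\gamma-\bar\eta)^+)^2}{2\bar\eta}.
\]
Thus $\gamma\le\sqrt{2K\bar\eta}+\bar\eta$, and the right-hand side of \eqref{eq:main} vanishes.
\end{proof}

The leading term in \eqref{eq:crit} does not depend on the discretization. Suppose that the scaled demands rise by at most $\dot w$ cars per hour squared in total. In cars per hour, the first condition then asks for a scaled onramp demand of at least $\sqrt{2K\dot w}+\dot w\,\Delta t$.

It remains to obtain a storage bound without simulation. The next lemma does so whenever the peak onramp demands alone leave spare capacity at every boundary. It allows a long queue at the entrance, and it is proved in Appendix~\ref{app:K}.

\begin{lemma}\label{lem:K}
Let $q(0)=0$ and $x_k(0)\le c_k$ for all $k$. Define $\nu_n=F_n$ and, for $k<n$,
\[
\nu_k=\min\Big\{F_k,\ \nu_{k+1}-\max_{0\le t<T}w_{k+1}(t)\Big\}.
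\]
If $\nu_1>0$, then a storage bound is given by
\[
K=c_1+\max_{0\le\tau\le t\le T}\ \sum_{u=\tau}^{t-1}\big(w_0(u)+w_1(u)-\nu_1\big)+\sum_{k=2}^n(\bar x_k+\bar q_k).
\]
\end{lemma}

\begin{remark}
Suppose that \eqref{eq:be} is evaluated with estimates $\hat c_k$ and $\hat\phi_k$ from an inaccurate fundamental diagram. Since saturation is $1$-Lipschitz, Theorem~\ref{thm:prior} applies with $\varepsilon_k=|\hat c_k-c_k|+|\hat\phi_{k-1}-\phi_{k-1}|+|\hat\phi_k-\phi_k|$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:prior} only charges $\omega_k(t)$, which vanishes whenever $q_k^\circ$ does not change. Hence \eqref{eq:crit} is needed only at times when the pooled queue moves. Low onramp demand is harmless while the pooled freeway remains uncongested.
\end{remark}

\section{Tightness of the bounds}\label{sec:tight}

All instances below are given in scaled units. They have piecewise-affine, concave demand and supply functions on $[0,\bar x_k]$, and they start from a balanced equilibrium. The supply of the first cell plays no role in \eqref{eq:ctm}, and its jam content is taken to be large. In the two-cell instances, only the second cell has an onramp.

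\subsection{Slowly varying demand}

The following examples show that, in either condition of \eqref{eq:crit}, the factor $\sqrt2$ cannot be replaced by a smaller constant. In both, $m\ge3$ is an integer.

\begin{example}[Falling demand]
Take one cell with $c_1=2m+1$, $d_1(x)=\min\{x,c_1\}$, $\bar q_1=m$ and $\bar r_1=2m-1$. Let $w_1\equiv m$, $w_0(t)=m+1-t$ and $T=m+2$. Start with a full onramp and $z_1(0)=K:=c_1+m(m+1)/2$. Then $z_1(t)=K-t(t-1)/2$, so $z_1(m)=c_1+m$ and $z_1(m+1)=c_1$.

A controller that empties the onramp in the first two steps and keeps it empty has $x_1\ge c_1$ up to time $m+1$. It therefore attains $\TTS^\circ$. Best-effort control keeps the onramp full up to time $m$, and can then shorten the queue only by $m-1$. Hence $x_1(m+1)=c_1-1$, and the gap is $\Delta t$.

Here $\bar\eta^+=0$, $\bar\eta^-=1$ and $(\bar r_1-w_1)/\sqrt{2K}\to1$ as $m\to\infty$. Both theorems hold with equality. In Theorem~\ref{thm:post}, the only phase is $\{m+1\}$ and has cost $1$. In Theorem~\ref{thm:prior}, $\gamma^-(t)\le t$ by \eqref{eq:gammaV}, so the right-hand side is at most $\Delta t$.
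\end{example}

\begin{example}[Rising demand]
Take two cells with $\beta_1>0$, $c_1=m+1$, $c_2=m$ and
\[
d_1(x)=\min\{x,m+1\},\qquad d_2(x)=\min\{x,m-1\},\qquad s_2(x)=[2m+1-x]_0^{m+1}.
\]
Let $\bar q_2=m(m+1)/2$, $w_2\equiv\bar r_2=m-1$, $w_0(t)=t$ and $T=m+3$. Start from $x(0)=(0,m)$ with an empty onramp. For $t\le m+2$, we have $g_1(t)=z_1(t)=(t-1)^+$ and $g_2(t)=m-1$. The pooled queue becomes full at time $m+2$, and $K=\bar q_2+2m+1$ is a storage bound. The rate $r_2^\circ(t)=m-1-(t-1)^+$ is admissible for $t\le m$ and equals $-1$ at $t=m+1$.

Best-effort control therefore has $x_2(m+2)=m+1$ and $\phi_1(m+2)=g_1(m+2)-1$. Consider instead the rates $r_2(0)=m-2$, $r_2(t)=r_2^\circ(t)$ for $1\le t\le m$, $r_2(m+1)=0$ and $r_2(m+2)=m-1$. They are admissible, and they give $x_2(t)=m-1$ for $1\le t\le m+1$ and $x_2(m+2)=m$. All flows then agree with the pooled flows. So best-effort control has gap $\beta_1\Delta t>0$, while $\bar\eta^+=1$, $\bar\eta^-=0$ and $w_2/\sqrt{2K}\to1$.
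\end{example}

\subsection{Arbitrary non-predictive controllers}

We now show that \eqref{eq:main} is also tight over long horizons, and that coordination does not help in the worst case. Controllers may be centralized and randomized, and they may know the model and $T$. Gaps of randomized controllers are taken in expectation.

\begin{theorem}\label{thm:lower}
For all $\theta,\beta\in(0,1)$, there exist a two-cell freeway with $\beta_1=\beta$, two demand profiles \textup{I} and \textup{II} with a common balanced initial state and storage bound, and a constant $\Lambda>0$ such that the following holds for all sufficiently large $T$.
\begin{itemize}
\item[\textup{(i)}] For $\varepsilon=0$, the right-hand side of \eqref{eq:main} is zero on \textup{I} and at most $\Lambda T\Delta t$ on \textup{II}.
\item[\textup{(ii)}] Every non-predictive controller that is optimal on \textup{I} has gap at least $\theta(1-\beta)\Lambda T\Delta t$ on \textup{II}.
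\item[\textup{(iii)}] Every non-predictive controller has gap at least $\theta\beta(1-\beta)\Lambda T\Delta t$ on one of the two profiles.
\end{itemize}
Consequently, no non-predictive controller has, on all instances, a gap bounded by a fixed multiple smaller than one of the right-hand side of \eqref{eq:main} with $\varepsilon=0$.
\end{theorem}
\begin{proof}
Fix $J$ with $1<J<1/\theta$. For a positive integer $m$, put
\[
K=(m+3)J,\qquad\Lambda=(J-1)(K+1),\qquad E=m(J-1)-1 .
\]
Since $E/\Lambda\to1/J$ as $m\to\infty$, we can fix $m$ with $E>\theta\Lambda$. Let $c_1=J$, $c_2=2J$ and
\[
d_1(x)=\min\{x,J\},\qquad d_2(x)=\min\{x,2J\},\qquad s_2(x)=[3J-x]_0^J .
\]
Let $\bar q_2=mJ$, $\bar r_2=J+1$ and $w_2\equiv J$, and start from $x(0)=(J,2J)$ with a full onramp. The weights in \eqref{eq:e} are $p_1=\beta$ and $p_2=1-\beta$. Set $t_0=\lceil mJ\rceil$ and $t_1=t_0+m+1$. Profile I has $w_0\equiv J$. Profile II differs only in that $w_0(t)=0$ for $t_0\le t<t_0+m$.

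On I, the pooled state is constant, $z=(J,(m+2)J)$, and $g_1\equiv J=F_1$. The rate $r_2\equiv J$ attains $\TTS^\circ$. On II, $z_1(t)=g_1(t)=w_0(t-1)$ and $g_2\equiv2J=F_2$. The sum $z_1+z_2$ falls from $(m+3)J$ at time $t_0$ to $3J$ at time $t_0+m$, and $z(t)=(J,2J)$ for $t\ge t_1$. In both cases, $K$ is a storage bound.

\emph{The a-priori bound.} On I, $\gamma^\pm=0$. On II, \eqref{eq:gammaV} gives $\gamma^+\le J=w_2$, $\gamma^-\le J$, and $\gamma^-(t)=0$ for $t<t_0$. Definition \eqref{eq:gamma} also gives $a\,\gamma^-(t_0+a)\le K$ for $a\ge0$. So $(\gamma^--1)^+$ is at most $J-1$ and is nonzero at no more than $K+1$ times. This proves (i).

\emph{The optimum on II.} Release cars at the largest admissible rate. Then $J\le r_2\le J+1$ always, and $q_2=0$ and $r_2=J$ from time $t_0$ on. We claim that $2J\le x_2\le3J$ at all times. If this holds up to time $t$, then $e_2(t)=0$ and hence $x_1+x_2=z_1+z_2-q_2\ge3J$. Therefore $\phi_1=3J-x_2$ and $x_2(t+1)=J+r_2\in[2J,3J]$, which proves the claim. For $t\ge t_1$, we obtain $x(t)=(J,2J)=z(t)$. Thus $\TTS^*\le\TTS^\circ+C$ on II, with $C\ge0$ independent of $T$.

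\emph{Non-predictive controllers.} Every admissible trajectory satisfies $x_2\le3J$. Indeed, $x+s_2(x)-d_2(x)=J$ on $[0,3J]$, so $x_2(t)\le3J$ implies $x_2(t+1)\le2J+1\le3J$. The profiles agree before $t_0$. After fixing any random choices of the controller, the free onramp space $y=mJ-q_2(t_0)\ge0$ is therefore the same on both.

On I, \eqref{eq:e} and Lemma~\ref{lem:lb} give $x_2(t_0)\ge2J+y-e_1(t_0)$. Hence
\[
\phi_1(t_0)\le3J-x_2(t_0)\le J-y+e_1(t_0),
\]
and so $e_1(t_0+1)\ge y$. Since $g_1\equiv F_1$, the loss $e_1$ never decreases.

On II, the queue shrinks by at most $1$ per step, so $q_2(t_1)\ge mJ-y-(m+1)=E-y$. By \eqref{eq:e} and Lemma~\ref{lem:lb},
\[
\phi_2(t_1)\le x_2(t_1)\le2J+e_2(t_1)-q_2(t_1),
\]
and so $e_2(t_1+1)\ge E-y$. Since $g_2\equiv F_2$, the loss $e_2$ never decreases.

Let $\bar y$ be the expectation of $y$. The gaps on the two profiles satisfy
\[
\Gamma_{\rm I}\ge\beta\,\bar y\,(T-t_1)\Delta t,\qquad \Gamma_{\rm II}\ge(1-\beta)(E-\bar y)(T-t_1)\Delta t-C .
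\]
If $\Gamma_{\rm I}=0$ and $T>t_1$, then $\bar y=0$, and (ii) follows for large $T$ because $E>\theta\Lambda$. In general,
\[
\max\{\Gamma_{\rm I},\Gamma_{\rm II}\}\ge(1-\beta)\Gamma_{\rm I}+\beta\,\Gamma_{\rm II}\ge\beta(1-\beta)E(T-t_1)\Delta t-C,
\]
which gives (iii). The last assertion follows from (i) and (ii), since $\theta(1-\beta)$ can be arbitrarily close to one.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have extended the optimality theorem of \cite{srl} to a bound that remains valid when cells become restrictive, and we have derived an a-priori bound for best-effort control from balanced initial states. In the monotonic CTM with constant split ratios, neither prediction nor coordination reduces TTS if the demands vary slowly in the sense of Corollary~\ref{cor}. For small time steps, the permitted rate of change is about $\mu^2/(2K)$, where $\mu$ is the distance of the onramp demands from the metering bounds. For abruptly changing demand, there are instances in which every non-predictive controller has a worst-case gap proportional to the horizon.

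The conditions are sharp in the worst case, but they need not be necessary for a given freeway. The a-priori bound also counts every fluctuation of the demand as variation, so it can be conservative for noisy data. It remains open whether small, fast fluctuations can be charged by their amplitude instead, and whether similar bounds hold in the presence of a capacity drop.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Assumption~\ref{ass} gives $d_k(z_k)\ge F_k-(c_k-z_k)^+$ and, for $k\ge2$, $s_k(z_k-\bar q_k)\ge F_{k-1}-(z_k-c_k-\bar q_k)^+$. Hence
\[
h_k\ge\sigma_k-(c_k-z_k)^+,\qquad h_{k-1}\ge\alpha_{k-1}-(z_k-c_k-\bar q_k)^+,
\]
where the second inequality is trivial for $k=1$. Inserting these into \eqref{eq:cons} yields
\begin{equation}\label{eq:sandwich}
\min\{z_k,c_k+\bar q_k\}-(h_k-\alpha_{k-1})\ \le\ z_k(t+1)\ \le\ \max\{z_k,c_k\}+(h_{k-1}-\sigma_k).
\end{equation}

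(a) The map $z\mapsto[z-c_k]_0^{\bar q_k}$ is nondecreasing and $1$-Lipschitz. It takes the same value at $z_k$, at $\max\{z_k,c_k\}$ and at $\min\{z_k,c_k+\bar q_k\}$. Apply it to \eqref{eq:sandwich}.

(b) For $j=n$, take $j'=n$, since $\sigma_n+L_n\equiv F_n$. For $j<n$, put $k=j+1$. The map $z\mapsto\min\{F_j,s_k(z-\bar q_k)\}$ is nonincreasing and $1$-Lipschitz, and it takes the same value at $z_k$ and at $\max\{z_k,c_k\}$. The upper bound in \eqref{eq:sandwich} and $h_j\le\sigma_j$ give
\[
\sigma_j(t+1)+\dot L_j(t)\ge\sigma_j-(\sigma_j-\sigma_{j+1})^+=\min\{\sigma_j,\sigma_{j+1}\}.
\]

(c) For $j=0$, take $j'=0$. For $j\ge1$, the map $z\mapsto\min\{F_j,d_j(z)\}$ is nondecreasing and $1$-Lipschitz, and it takes the same value at $z_j$ and at $\min\{z_j,c_j+\bar q_j\}$. The lower bound in \eqref{eq:sandwich} and $h_j\le\alpha_j$ give
\[
\alpha_j(t+1)+\dot L_j(t)\ge\alpha_j-(\alpha_j-\alpha_{j-1})^+=\min\{\alpha_j,\alpha_{j-1}\}.
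\]

(d) For $i=0$, take $i'=0$, and all terms vanish. For $i\ge1$, let $a=g_i(t+1)-g_i(t)$, so that $\lambda=h_i+a$. Recall that $Y_i(t+1)=Y_i+h_i$. If $a\le0$, take $i'=i$. If $a>0$, the term that attains the minimum in $g_i(t)$ must increase by at least $a$. There are two cases.
\begin{itemize}
\item Let $g_i(t)=d_i(z_i)$. Since $d_i$ is nondecreasing, $1$-Lipschitz and constant above $c_i$, we have $a\le z_i(t+1)-z_i=h_{i-1}-h_i$ and $a\le c_i-z_i=Y_i-Y_{i-1}$. Take $i'=i-1$.
\item Let $i<n$ and $g_i(t)=s_{i+1}(z_{i+1}-\bar q_{i+1})$. Since $s_{i+1}$ is nonincreasing, $1$-Lipschitz and constant below $c_{i+1}$, we have $a\le z_{i+1}-z_{i+1}(t+1)=h_{i+1}-h_i$ and $a\le z_{i+1}-c_{i+1}=Y_i-Y_{i+1}$. Take $i'=i+1$.
\end{itemize}
In both cases, $h_{i'}\ge h_i+a=\lambda$ and $Y_i(t+1)\ge Y_{i'}+a+h_i=Y_{i'}+\lambda$. \qed

\section{Proof of Lemma~\ref{lem:K}}\label{app:K}

The initial state is balanced, and $\nu_1>0$ implies $\nu_k>0$ for all $k$. Let $S_k=\sigma_k+L_k$. Then $S_k(0)=F_k$ and $S_n\equiv F_n$. For $k<n$, Lemma~\ref{lem:step}(b) reads
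\[
S_k(t+1)\ge\min\{S_k(t),\,S_{k+1}(t)-w_{k+1}(t)\}.
\]
By induction, $S_k(t)\ge\nu_k>0$ for $0\le t<T$. For $k\ge2$, this gives $s_k(z_k-\bar q_k)>0$ and hence $b_k\le\bar x_k+\bar q_k$. For the first cell, \eqref{eq:sandwich} gives
\[
z_1(t+1)-c_1\le(z_1(t)-c_1)^++w_0(t)+w_1(t)-\nu_1 .
\]
Since $z_1(0)\le c_1$, iterating yields $(z_1(t)-c_1)^+\le\max_{0\le\tau\le t}\sum_{u=\tau}^{t-1}(w_0(u)+w_1(u)-\nu_1)$. Adding the bounds on $b_1,\dots,b_n$ proves the lemma. \qed

\end{document}
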